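# Cover Times of Mixed Attachment Networks with Response

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the mixed attachment model of Medina, Finke and Rocha, a new node sends $m$ edges by a mixture of preferential and random attachment, and receives $r$ edges from uniformly chosen older nodes. These response edges keep the network strongly connected, so a random walk eventually visits all $n$ nodes. We determine how long this takes, for fixed $m,r\ge1$, any mixing probability $\alpha\in[0,1]$, a strongly connected seed, and independently drawn endpoints. With high probability, the cover time is
$$n\exp\Big((1+o(1))\frac{\log n\,\log\log\log n}{\log\log n}\Big)\quad\text{if } r=1,\qquad n\exp\Big((1+o(1))\frac{(\log\log n)^2}{2\log r}\Big)\quad\text{if } r\ge2 .$$
The same formulas hold for the largest hitting time and for the reciprocal of the smallest stationary probability. The leading terms of the exponents depend only on the response mechanism.

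*Keywords:* Complex networks, Network model, Random walk, Cover time.

## 1 Introduction

Models of growing networks explain global properties by local rules for creating edges. Preferential attachment produces power laws [3], and mixing it with random attachment gives a range of degree distributions [13]. The work in [12] adds a *response* mechanism to a directed mixed model: older nodes, chosen uniformly, link to each newcomer. It estimates the mixing probability and derives the limiting in-degree distribution.

In that distribution, response only changes some parameters. Its effect on navigation is much larger. Without response, every new edge points to the past, and a walk along the edges is absorbed in the seed. With response and a strongly connected seed, every node can be reached from every other. How long does a random walk then need to see the whole network?

Cover times of growing networks have been studied in the undirected case, where the stationary distribution is proportional to the degree. For preferential attachment with $m\ge2$, the cover time is asymptotic to $\frac{2m}{m-1}n\log n$ [7]. Recursive and preferential attachment trees are treated in [2].

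In a directed network the stationary distribution is itself unknown, and the available results concern models without growth. The cover time has order $n\log n$ in directed Erdős–Rényi graphs above the connectivity threshold [8]. The closest results are for directed configuration models with bounded degrees. If all degrees are at least two, the cover time is linear up to a power of $\log n$ [6]. If smaller in-degrees are allowed, it is $n^{1+c+o(1)}$ for a constant $c$ determined by the degrees [5]. Polynomially small corrections to stationary probabilities also occur in random out-regular digraphs [1].

To our knowledge, no cover time has been determined for a directed preferential attachment network. Here both degrees are unbounded and the edges are dependent. The two orders of growth that we find lie strictly between the logarithmic and polynomial corrections of [6] and [5]. We borrow two ideas from this literature: rarely visited nodes have thin in-neighborhoods with large out-degrees [5,6], and out-neighborhoods can be explored according to path weights [4].

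This paper makes four contributions. First, we construct nodes of very small stationary probability (Theorem 1). Second, we show that the walk spreads over many young nodes from every starting point (Theorem 2). Third, we show that every node can be reached from many others with a probability that essentially matches the construction (Theorem 3). The main tool is an inequality that bounds the out-degrees of a small set in terms of its in-degrees. Finally, we combine these results to obtain the cover time (Theorem 4).

Section 2 defines the model. Sections 3, 4 and 5 prove Theorems 1, 2 and 3. Section 6 proves the main result, and Section 7 lists open questions.

## 2 The Network Model

Fix integers $m,r\ge1$, a probability $\alpha\in[0,1]$, and a strongly connected seed network on $[n_0]=\{1,\dots,n_0\}$, with $n_0\ge2$. The parameter $r$ is called $\hat m$ in [12]. Nodes are numbered by arrival, so smaller nodes are older.

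**Definition 1.** For $t>n_0$, let $G_{t-1}$ have $e_{t-1}$ edges and in-degrees $k_{t-1}(v)$. The network $G_t$ is obtained as follows.

1. *Growth:* node $t$ is added.
2. *Attachment:* $m$ edges leave $t$. Each has head $v<t$ with probability $\alpha\,k_{t-1}(v)/e_{t-1}+(1-\alpha)/(t-1)$.
3. *Response:* $r$ edges enter $t$. Their tails $\rho_1(t),\dots,\rho_r(t)$, the *response variables* of $t$, are uniform on $[t-1]$.

All choices are independent given $G_{t-1}$, and parallel edges are kept.

Independent draws are the convention behind the likelihood function of [12]. The verbal description there asks for distinct endpoints. The two versions agree when $m=r=1$, and we treat only Definition 1.

The network $G_n$ is strongly connected. Let $d(v)$ be the out-degree of $v$ in $G_n$. The *walk* follows a uniformly chosen outgoing edge at each step. Let $\pi$ be its stationary distribution and $\pi_{\min}=\min_v\pi(v)$. Let $\tau_{\rm hit}$ be the largest expected time to go from one node to another. Let $\tau_{\rm cov}$ be the expected time to visit all nodes, from the worst starting node.

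Throughout,
$$L=\log n,\qquad \ell=\log\log n,$$
$n$ is large, and *whp* means with probability tending to one. The letter $C$ denotes constants that depend only on the model and may change between occurrences.

We use two facts about irreducible chains [11]. Kac's formula says that $\sum_{v\in B}\pi(v)\,\mathbb E_v[\text{first return time to }B]=1$ for every nonempty set $B$. Matthews' bound says that $\tau_{\rm cov}\le(1+L)\tau_{\rm hit}$. Hence
$$1/\pi_{\min}-1\le\tau_{\rm hit}\le\tau_{\rm cov}\le(1+L)\,\tau_{\rm hit}.\tag{1}$$
We also use the standard bounds for a sum $X$ of independent indicators with mean $\mu$:
$$\mathbb Ee^{X}\le e^{2\mu},\qquad \mathbb Ee^{-X}\le e^{-\mu/2},\qquad \mathbb P(X\le\mu/2)\le e^{-\mu/8}.\tag{2}$$

**Pointers.** Preferential attachment amounts to copying the head of a uniform edge, in the spirit of copying models [10]. This allows us to build $G_n$ from independent variables.

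Give each $t>n_0$ one *slot* for each of its attachment edges. Let $b(v)=r$ for $v>n_0$, and let $b(v)$ be the in-degree in the seed otherwise. Each slot of $t$ holds an independent *pointer*, which equals

- any given slot of an older node with probability $\alpha/e_{t-1}$;
- any given node $v<t$ with probability $(1-\alpha)/(t-1)+\alpha\,b(v)/e_{t-1}$.

The *chain* of a slot follows pointers until it reaches a node, which is the head of the edge. The response variables are independent of the pointers. This construction has the law in Definition 1.

A pointer *lands at* $s$ if it is the node $s$ or a slot of $s$. For some constant $\eta>0$, a pointer of $t$ has the following properties.

- **(P1)** It lands at a given node with probability at most $C/t$.
- **(P2)** It is a slot with probability at most $m/(m+r)$.
- **(P3)** It equals a given node $v<t$ with probability at least $2\eta/(t-1)$.

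By (P3), the first slot of $t$ can be generated as follows. It is *green* with probability $\eta$ and *blue* with probability $\eta$, and in both cases its pointer is uniform on $[t-1]$. Otherwise its pointer has the residual law. Let $g(t)$ be the pointer if the slot is green, and let $g(t)=0$ otherwise.

The *weight* of a directed path is the product of $1/d(v)$ over its nodes other than the last. Let $w(x,y)$ be the largest weight of a path from $x$ to $y$. Then $w(x,z)\ge w(x,y)w(y,z)$.

**Lemma 1.** *There is a constant $C_0$ such that, with $\Delta=C_0L$, the following event $\mathcal E$ holds whp. All out-degrees are at most $\Delta$, and every sequence of nodes in which a pointer of each node lands at the next has at most $\Delta$ terms. On $\mathcal E$, every path without repeated nodes and of weight at least $n^{-2}$ has at most $CL^2$ edges.*

*Proof.* The number of response edges leaving a node has mean at most $r(1+L)$, so (2) gives the degree bound. By (P1), the expected number of such sequences with $h+1$ terms is at most $n(CL)^h/h!$. This tends to zero for $h=\lfloor\Delta\rfloor$ and $C_0$ large.

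The tail of a response edge has out-degree at least two. A path of weight at least $n^{-2}$ therefore has at most $3L$ response edges. Each stretch without response edges has at most $\Delta+n_0$ edges. ∎

**Lemma 2.** *There is $\gamma\in(0,1/4]$ with the following property. If the chain of a slot of $t=s_0$ lands successively at $s_1,s_2,\dots$, then $\mathbb E\sum_{i\ge0}(t/s_i)^\gamma\le C$.*

*Proof.* By (P1), $\mathbb E(t/s_1)^{1/2}\le C$. By (P2) and the inequalities of Cauchy–Schwarz and Jensen,
$$\mathbb E\big[(t/s_1)^\gamma;\ \text{the pointer is a slot}\big]\le\Big(\frac m{m+r}\Big)^{1/2}C^{2\gamma}=:\beta .$$
For small $\gamma$ we have $\beta<1$. The expectation $F(t)$ in the statement satisfies $F(t)\le C+\beta\max_{s<t}F(s)$, so it is bounded. ∎

## 3 Rarely Visited Nodes

This section finds a node that can be approached only through a tree of response edges, whose nodes have many other outgoing edges. The depth $k$ of the tree and the required out-degrees $D_1,\dots,D_k$ are
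$$k=\Big\lfloor\Big(1-\frac2{\log\ell}\Big)\frac L\ell\Big\rfloor,\quad D_j=\Big\lfloor\frac{\ell}{(\log\ell)^2}\Big\rfloor\qquad\text{if } r=1,$$
$$k=\lfloor\log_r(L/\ell^3)\rfloor,\quad D_j=r^{k-j}\qquad\text{if } r\ge2 .$$
The tree has $a=\sum_{j=0}^kr^j\le L$ nodes. Choose disjoint intervals $I_0,\dots,I_k\subset(n/4,n/2]$ of $\lfloor n/(5(k+1))\rfloor$ nodes each, with $I_{j+1}$ older than $I_j$.

**Definition 2.** For $y\in I_0$, let $A_0=\{y\}$ and let $A_{j+1}$ be the set of values of the response variables of $A_j$. Put $A=A_0\cup\dots\cup A_k$. The node $y$ is *hidden* if

1. $A_j\subset I_j$ and $|A_j|=r^j$ for all $j\le k$;
2. no pointer equals a node of $A$;
3. for $1\le j\le k$, each $v\in A_j$ equals $\rho_1(t)$ for at least $D_j$ nodes $t>n/2$.

These conditions do not involve the response variables of $I_k$.

**Lemma 3.** *Whp there is a hidden node.*

*Proof.* Let $X$ count the hidden nodes. Condition 1 has probability at least $(3(k+1))^{-a}$. Given the tree, conditions 2 and 3 are independent. By (P1), condition 2 has probability at least $e^{-Ca}$.

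For condition 3, write $D_v=D_j$ for $v\in A_j$, $j\ge1$, and let $D=\sum_vD_v$. There are at least $(n/3)^D/\prod_vD_v!$ ways to choose disjoint subsets of $(n/2,n]$ with sizes $D_v$. Each choice is exactly the family of preimages in $(n/2,n]$ under $\rho_1$ with probability at least $n^{-D}e^{-Ca}$. Thus
$$-\log\mathbb P(y\text{ is hidden})\le a(\log k+C)+\sum_{j=1}^kr^jD_j\log(3D_j).$$
For $r=1$, the right side is at most $(k+1)\ell(1+1/\log\ell)\le(1-1/\log\ell)L+2\ell$. For $r\ge2$, it is $O(L/\ell)$. In both cases $\mathbb EX/L^2\to\infty$.

Now let $y\ne y'$, and first fix two disjoint trees for them. The events that these trees occur are independent. The two instances of condition 2 are negatively correlated, because $1-p-p'\le(1-p)(1-p')$ for each pointer. So are the two instances of condition 3: when balls are thrown independently, increasing events about the occupancies of disjoint sets of bins are negatively correlated [9]. Pairs with disjoint trees therefore contribute at most $(\mathbb EX)^2$ to $\mathbb EX^2$.

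For intersecting trees, condition on $y$ being hidden with tree $A$. Generate the tree of $y'$ until it is complete, violates condition 1, or meets $A$. This reads at most $a$ unconditioned variables, each of which falls in $A$ with probability at most $5a/n$. Such pairs contribute at most $CL^2\,\mathbb EX$. Hence $\operatorname{Var}X=o((\mathbb EX)^2)$, and Chebyshev's inequality applies. ∎

**Theorem 1.** *Whp $\pi_{\min}\le 2L^3n^{-1}\prod_{j=1}^kD_j^{-1}$. Consequently,*
$$\log\frac1{n\pi_{\min}}\ \ge\ \begin{cases}\dfrac L\ell\,(\log\ell-2\log\log\ell-C),& r=1,\\[2mm] \dfrac{\ell^2}{2\log r}-C\ell\log\ell,& r\ge2.\end{cases}$$

*Proof.* Reveal all variables except the response variables of $I_k$, and take the smallest hidden node $y$. Then reveal the response variables of $I_k\setminus A_k$. This determines the network $G'$ obtained by deleting the $r^{k+1}\le rL$ edges that enter $A_k$. Each of their tails is still uniform on a set of at least $n/5$ nodes.

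Let $h=\lceil n/L^3\rceil$ and $v\in A_k$. Consider the probability that the walk on $G'$ from $v$ stands on one of these tails before time $h$. Its average over the tails is at most $5rLh/n=O(L^{-2})$. By Markov's inequality, whp it is at most $1/2$ for all $v\in A_k$.

The walks on $G'$ and $G_n$ agree until they reach a tail. So the expected return time to $A_k$ in $G_n$ is at least $h/2$ from every $v\in A_k$. Kac's formula gives $\pi(A_k)\le2/h$.

For $j<k$, the edges entering $A_j$ consist of exactly one edge from each node of $A_{j+1}$. Therefore
$$\pi(A_j)=\sum_{v\in A_{j+1}}\frac{\pi(v)}{d(v)}\le\frac{\pi(A_{j+1})}{D_{j+1}} .$$
Iterating bounds $\pi(y)$. The second claim follows by inserting $k$ and $D_j$. ∎

## 4 Paths Leaving a Node

This section shows that the walk spreads from every starting node. Let $W$ be the set of the $\lfloor n/L^4\rfloor$ youngest nodes.

**Definition 3.** An *exploration from $x$* maintains a set of *touched* nodes, some of which are *discovered*. Initially only $x$ is touched and discovered. A discovered node $u$ is *active* until it is *expanded*, as follows.

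1. Reveal which response variables equal $u$, and take them in turn. If the owner of the variable is untouched, it becomes touched and discovered. Otherwise the edge is *discarded*.
2. For each slot of $u$ in turn, read the pointers of its chain one at a time. If a pointer lands at a touched node, stop the chain and discard the edge. Otherwise the node where it lands becomes touched. If the chain is completed, its head is discovered.

The exploration is *halted* as soon as the revealed information rules out $\mathcal E$. It never looks at colors.

No pointer of an active or untouched node has been read. Given the past, unread pointers keep their original laws. Response variables whose values are still unknown are independent, and uniform on the older nodes that have not been expanded.

For $\theta\in[1/n,1]$, we *grow a $\theta$-tree* from an active node as follows. The root has mass 1, and a node discovered from $u$ has the mass of $u$ divided by $d(u)$. Nodes of the tree with mass at least $\theta$ are expanded in breadth-first order. The others are the *leaves*.

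The masses at any one depth sum to at most 1. By Lemma 1, as long as the exploration is not halted,
$$\text{the depth is}\le CL^2,\qquad\text{the tree touches}\le CL^3/\theta\text{ nodes},\qquad\text{all masses are}\ge\theta/\Delta.\tag{3}$$

**Lemma 4.** *Suppose that at most $\kappa\ge n_0$ nodes are touched as long as the exploration is not halted. Put $V(v)=(n/v)^\gamma$. When a node $u\ge4\kappa$ is expanded, the following hold conditionally on the past.*

(a) *An edge is discarded with probability at most $C(\kappa/u)^\gamma$.*

(b) *Let $u'$ be the node discovered through a uniformly chosen outgoing edge of $u$, with $V(u')=0$ if there is none. Then $\mathbb EV(u')\le V(u)/2+C$.*

*Proof.* Each unknown response variable of a node $t>u$ equals $u$ with probability between $1/t$ and $2/t$.

(a) Touched owners cause a discard with probability at most $2r\kappa/u$. Parallel response edges do so with probability at most $\sum_{t>u}(2r/t)^2\le C/u$. By (P1), a pointer of $s$ lands at a touched node with probability at most $\min(1,C\kappa/s)\le C(\kappa/s)^\gamma$. The pointers read for a slot form an initial part of a chain with the unconditioned law. Lemma 2 bounds the sum of these probabilities along it.

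(b) We have $d(u)=m+N$, where $N$ is a sum of independent indicators and is independent of the pointers. Counting only untouched owners gives $\mathbb EN\ge\log(n/u)-1$. Any sum $N'$ of independent indicators satisfies
$$\mathbb E\frac1{1+N'}=\int_0^1\mathbb Ez^{N'}dz\le\int_0^1e^{-(1-z)\mathbb EN'}dz\le\frac{2}{1+\mathbb EN'} .$$
For attachment edges, apply this to $N$ and use Lemma 2. For a response edge, apply it to $N$ with the corresponding indicator removed. This gives
$$\mathbb EV(u')\le\frac{C}{1+\log(n/u)}\Big(V(u)+\sum_{t>u}\frac{V(t)}t\Big)\le\frac{C\,V(u)}{1+\log(n/u)} .$$
The last expression is at most $V(u)/2$ when $n/u$ exceeds a constant, and is bounded otherwise. ∎

**Lemma 5.** *There is a constant $K\ge1$ with the following property. Suppose that at most $L^6$ nodes are touched and that $z_1,\dots,z_j$ are active, with $j\le L^2$. The exploration can be continued so that, with probability at least $1-(3/4)^j-e^{-\sqrt n}$, it is halted or ends with at least $n/L^K$ active nodes $t\in W$ satisfying $\max_iw(z_i,t)\ge1/n$.*

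*Proof.* Put $B=6+3/\gamma$, $\theta=L^B/n$ and $\kappa=nL^{-3/\gamma}$.

We make one trial for each $z_i$ in turn. If $z_i>n/2$, let $u_0=z_i$. Otherwise expand $z_i$, and let $u_0$ be a node of $(n/2,n]$ discovered by this expansion, if there is one. Then grow a $\theta$-tree from $u_0$. The trial *succeeds* if the leaves have total mass at least $1/2$, or if the exploration is halted.

By (3), at most $L^6/\theta=\kappa$ nodes are touched during all the trials. In particular, $u_0$ is available with probability at least $1-e^{-1/2}-o(1)>1/3$.

Place a particle at $u_0$. Whenever its node $u$ is expanded, it follows a uniformly chosen outgoing edge. It is killed if $u<4\kappa$ or if that edge is discarded. Let $v_i$ be the expectation of $V$ at its position after $i$ moves, counted as zero if it makes fewer moves. Lemma 4(b) gives $v_{i+1}\le v_i/2+C$, so all $v_i$ are bounded.

The probability of being killed at $u$ is at most $C(\kappa/u)^\gamma=CL^{-3}V(u)$. This is Lemma 4(a) for $u\ge4\kappa$, and is trivial for $u<4\kappa$. Summing over at most $CL^2$ moves, the particle is killed with probability $O(1/L)$.

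Given an exploration that is not halted, the particle survives with probability at most the total mass of the leaves. Hence each trial succeeds with conditional probability at least $1/4$.

Stop the trials at the first success, and suppose that there was no halt. There are then at least $1/(2\theta)$ leaves. If half of them are in $W$, take those.

Otherwise expand all the leaves outside $W$. Their chains stay outside $W$. At least $|W|/2$ nodes $t\in W$ were untouched, because $\kappa\le n/L^{12}$. Each of them, independently, has $\rho_1(t)$ among these leaves with probability at least $L^{-B}/4$, and then becomes active. By (2), this happens for at least $n/L^{B+5}$ nodes, except with probability $e^{-\sqrt n}$.

In both cases the paths found have weight at least $\theta/\Delta^3\ge1/n$. Take $K=B+5$. ∎

**Theorem 2.** *There are a constant $C$ and, for each node $x$, an exploration from $x$ with the following property. Call $x$* spreading *if its exploration ends with a set $Z_x\subset W$ of at least $n/L^K$ active nodes $t$ satisfying $w(x,t)\ge L^{-C}/n$. Whp, for every node $x$ there is a spreading node $x'$ with $w(x,x')\ge L^{-C}$.*

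*Proof.* On $\mathcal E$ no exploration is halted, so it suffices to bound the probabilities of failing without a halt.

**Case 1: $x\le n^{1/25}$.** Expand $x$. The number of $t>\sqrt n$ with $\rho_1(t)=x$ has mean at least $L/2$. By (2), it exceeds $L/4$ except with probability $n^{-1/16}$. Lemma 5, with $j=\lceil L/4\rceil$, then fails with probability at most $n^{-1/16}$. Hence whp all nodes $x\le n^{1/25}$ are spreading.

**Case 2: $x>n^{1/25}$.** First observe that, as long as no seed node is expanded, the oldest touched node is active after every expansion. Indeed:

- response edges lead to younger nodes;
- a stopped chain touches only nodes younger than an already touched node;
- the oldest node touched by a completed chain is its head, which is discovered;
- when the oldest touched node is itself expanded, its first chain cannot be stopped.

An *attempt* grows an $L^{-2}$-tree from the oldest touched node. If an expansion discovers a node at most $n^{1/25}$, end the exploration. Otherwise, if an expansion discards an edge, finish that expansion and start a new attempt. Allow $J=\lceil52/\gamma\rceil$ attempts.

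By (3), at most $L^6$ nodes are touched, and every discovered node $z$ has $w(x,z)\ge(L^2\Delta)^{-J}$. By Lemma 4(a), each attempt discards an edge with conditional probability at most $n^{-\gamma/26}$. All $J$ attempts do so with probability at most $n^{-2}$.

If a node at most $n^{1/25}$ is discovered, it serves as $x'$ by Case 1. If instead an attempt is completed without a discard, its leaves have total mass 1, so there are more than $L^2$ of them. Lemma 5 with $j=\lfloor L^2\rfloor$ then makes $x$ spreading, except with probability $o(1/n)$. A union bound over $x$ completes the proof. ∎

## 5 Paths Entering a Node

This section shows that no node is much harder to approach than a hidden one. Let $H$ be the subnetwork of response edges and green edges. Let $w_H(v,y)$ be the largest weight of a path from $v$ to $y$ in $H$, still computed with the out-degrees of $G_n$. Both $H$ and $w_H$ are determined by $g$ and the response variables.

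For a set $T$ of nodes, let $R(T)$ be the set of values of its response variables, and let $\Gamma(T)=\{t:g(t)\in T\}$. Every node of $R(T)\cup\Gamma(T)$ has an edge of $H$ into $T$. Put $M=\lceil L^{K+2}\rceil$.

**Definition 4.** A *basin of $y$* is a set $S\ni y$ in which every node has a path to $y$ that lies in $H$ and stays in $S$.

Part (b) of the next lemma is the key estimate. Beyond a fixed allowance, large out-degrees are always accompanied by many incoming edges.

**Lemma 6.** *Whp the following hold, where $S$ ranges over all basins of size $s\le M$ and $T$ over all subsets of $S$.*

(a) *Every seed node $v$ has $|\Gamma(\{v\})|\ge\eta L/2$.*

(b) $\sum_{v\in T}d(v)\le C\,(L+s\ell+|\Gamma(T)|)$.

(c) $|R(T)|\ge r|T|-C\,(L+s\ell+|\Gamma(T)|)/L$.

(d) *If $s=M$, then $|S\cap W|\le M/2$.*

*Proof.* In (a), the count is a sum of independent indicators with mean $(1+o(1))\eta L$, and Chebyshev's inequality applies.

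Every basin has a *certificate*: a spanning tree directed towards $y$, together with the variable that produces each tree edge. That variable is $g$ or some $\rho_i$, evaluated at the younger endpoint. A certificate fixes $s-1$ variables, and has probability at most $\prod 2/\max(u,v)$, where the product is over its edges $uv$.

There are at most $4^s$ rooted tree shapes, and $\sum_{v\ne u}1/\max(u,v)\le1+L$. Hence the probabilities of all certificates with $s$ nodes sum to at most
$$n(CL)^s.\tag{4}$$
Multiplying each term by $L^{4|S\cap W|}$ gives a sum of at most $2n(CL)^s$, because $L^4|W|\le n$ and $W\subset(n/2,n]$. So (d) fails with probability at most $2n(C/L)^M=o(1)$.

Now fix a certificate and a set $T$, and condition on the certificate. Put
$$\lambda=2L+2s\ell,\qquad \mu=\sum_{t=n_0+1}^n\frac{|T\cap[t-1]|}{t-1}.$$
List the response variables of $T\cap(\sqrt n,n]$, starting with those fixed by the certificate. The fixed ones have distinct values, since a node is the tail of at most one tree edge. Each of the following statements fails with probability at most $e^{-\lambda}$.

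- At most $s+2r\mu+\lambda$ response edges leave $T$.
- $|\Gamma(T)|\ge\eta(\mu-s)/2-\lambda$.
- At most $4\lambda/L$ variables in the list repeat an earlier value.

The first two follow from (2), applied to the variables that are not fixed. For the third, $j$ or more repetitions have probability at most $(2r^2s^2/\sqrt n)^j\le n^{-j/4}$.

By (4), the union bound over $s$, certificates and subsets costs $\sum_s3n(CL)^s2^se^{-\lambda}=o(1)$. So whp all three statements always hold.

The second gives $\mu\le C(L+s\ell+|\Gamma(T)|)$, and the first then gives (b). Each node of $T$ that is at most $\sqrt n$ contributes at least $L/3$ to $\mu$, so there are at most $3\mu/L$ such nodes. The third statement then gives (c). ∎

**Theorem 3.** *Whp every node $y$ has a basin of $M$ nodes $v$ with $w_H(v,y)\ge e^{-\Psi}$, where*
$$\Psi=\begin{cases}\dfrac L\ell\,(\log\ell+C),& r=1,\\[2mm] \dfrac{\ell^2}{2\log r}+C\ell\log\ell,& r\ge2.\end{cases}$$

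*Proof.* It suffices to find a basin with at least $M$ such nodes, since leaves of a spanning tree can be removed.

**Case 1: $r\ge2$.** The argument is deterministic on the events of Lemmas 1 and 6. We maintain a basin $S$ and a number $q$ such that $d(v)\,w_H(v,y)\ge q$ for all $v\in S$. Initially $S=\{y\}$ and $q=1$.

Suppose that all nodes of some $T\subset S$ have out-degree at most $D$. Then we may replace $S$ by $S\cup R(T)\cup\Gamma(T)$ and $q$ by $q/D$. Call this a *step of cost $D$*.

Start with steps that use $T=S$ and cost $\Delta$. If $S$ has no seed node, the response variables of its oldest node supply a new node. If it has one, the step produces at least $\eta L/2$ nodes. Thus $|S|$ exceeds any prescribed constant at a total cost of $L^{O(1)}$.

After that, while $s=|S|<M$, put $D^*=\ell^6(1+L/s)$ and $\sigma=r(1-2/\ell)$. We take one of two kinds of step, and write $s'$ for the new size.

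*Slow step.* Suppose that at most $s/\ell$ nodes of $S$ have out-degree above $D^*$. Let $T$ consist of the others, so the cost is $D^*$. Either $|\Gamma(T)|\ge rs$, or Lemma 6(c) gives $|R(T)|\ge\sigma s-C_1$ for a constant $C_1$. In both cases $s'\ge\sigma s-C_1$.

*Fast step.* Otherwise, split the out-degrees above $D^*$ into at most $2\ell$ ranges $(D,2D]$ with $D\ge D^*$. One range contains a set $T$ of at least $s/(2\ell^2)$ nodes. Their total out-degree is at least
$$\frac{sD}{2\ell^2}\ge\frac{\ell^4(s+L)}2,$$
which is much larger than $L+s\ell$. Lemma 6(b) and $\sqrt D\ge\ell^3$ give
$$s'\ge|\Gamma(T)|\ge\frac{sD}{C\ell^2}\ge s\sqrt{2D}\ge\sigma s .$$
In particular, the cost $2D$ is at most $(s'/s)^2$.

Choose the initial size $s_0\ge2C_1+1$. Since $\sigma\ge3/2$, the successive sizes satisfy $s_{j+1}-2C_1\ge\sigma(s_j-2C_1)$. Thus $s_j\ge\sigma^j$, and there are $O(\ell)$ steps.

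By telescoping, with the last step bounded separately, the costs of the fast steps multiply to at most $2\Delta M^2$. The logarithms of the costs of the slow steps sum to at most
$$O(\ell\log\ell)+\sum_{j\ge0}\max(0,\ell-j\log\sigma)=\frac{\ell^2}{2\log r}+O(\ell\log\ell).$$
Since $w_H(v,y)\ge q/\Delta$ on $S$, the claim follows.

**Case 2: $r=1$.** Write $\rho=\rho_1$. We reveal $\rho$ and $g$ gradually, keeping a basin $U$ of *seen* nodes, and stop as soon as $|U|\ge M$.

A *run of length $j$* starts at a seen node $v_1$ that belongs to no earlier run, and continues with $v_{i+1}=\rho(v_i)$. It ends at $v_i$ if $i=j$, if $v_i$ is a seed node, or if $\rho(v_i)\in U$. Its *offspring* are the nodes $t$ outside $U$ and outside the run for which $g(t)$ lies on the run. Let $X$ be their number. The run and its offspring are then added to $U$.

Before a run, $\rho$ is unrevealed at $v_1$ and outside $U$. For $t\notin U$, we know only that $g(t)$ avoids the earlier runs. So $g(t)$ equals a given older node of the new run with probability at least $\eta/(t-1)$, independently over non-seed nodes $t\notin U$. At most $3M$ nodes are seen, on the run, or in the seed. By (2),
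$$\mathbb E[e^{-X}\mid\text{past, run}]\le\prod_{v\in\text{run}}\varphi(v),\qquad \varphi(v)=\min\Big(1,\frac{v+3M}n\Big)^{\eta/2}.\tag{5}$$

A given sequence $v_1>\dots>v_j$ has probability at most $\prod_{i\ge2}1/v_i$, and $\sum_{v\le n}\varphi(v)/v\le C$. Summing over decreasing sequences gives
$$\mathbb E[e^{-X};\ \text{the run has $j$ nodes}\mid\text{past}]\le\frac{C^j}{(j-1)!}.\tag{6}$$

*The first run.* Start with $U=\{y\}$ and length $k'=\lceil(1+2\log\ell/\ell)L/\ell\rceil$. Stirling's formula gives
$$\log\frac{(k'-1)!}{C^{k'}}\ge L+\frac{L\log\ell}{2\ell}.$$
By (6), the probability that this run has $k'$ nodes and fewer than $L^{3/4}$ offspring is $o(1/n)$. It can end earlier only in the seed. In that case, on the event of Lemma 6(a), it has at least $\eta L/2-k'\ge L^{3/4}$ offspring.

We reveal this run one node at a time, and cut it at the first $i$ for which $P_i=\{v_1,\dots,v_i\}$ satisfies $|\Gamma(P_i)\setminus P_i|\ge L^{3/4}$. We have just shown that, whp, such an $i\le k'$ exists for every $y$. Set $U=P_i\cup\Gamma(P_i)$.

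By minimality, $|\Gamma(P_{i-1})|\le L^{3/4}+k'$. So Lemma 6(b) bounds the total out-degree of $P_{i-1}$ by $CL$. The function $(CL/x)^x$ increases for $x\le k'$, and the inequality of arithmetic and geometric means gives
$$\prod_{v\in P_{i-1}}d(v)\le(CL/k')^{k'}\le(C\ell)^{k'} .$$
Hence $w_H(v,y)\ge\Delta^{-2}(C\ell)^{-k'}$ for all $v\in U$.

*Later rounds.* Put $h=\lceil\sqrt L\rceil$. In each round, start a run of length $h$ from each offspring of the previous round, one after another.

A run with fewer than $h$ nodes either ends at a node at most $\sqrt n$, or ends because $\rho(v)\in U$ for some $v>\sqrt n$. By (5) and (6),
$$\mathbb P(X<h\mid\text{past})\le e^h\Big(\frac{C^h}{(h-1)!}+\varphi(\sqrt n)\Big)+\frac{2hM}{\sqrt n}\le e^{-h}.$$
Consider a round with $\nu\ge L^{3/4}$ runs. The probability that at least half of them have $X<h$ is at most $2^\nu e^{-h\nu/2}=o(1/n)$. Otherwise the round has at least $\nu h/2$ offspring, unless we have already stopped.

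So whp, for every $y$, the set $U$ reaches size $M$ in a bounded number of rounds. Each round lengthens the paths by at most $h$ edges. On $\mathcal E$, every $v\in U$ therefore satisfies
$$-\log w_H(v,y)\le k'\log(C\ell)+O(\ell\sqrt L)\le\frac L\ell(\log\ell+C).\qquad∎$$

## 6 Results

The blue edges have not been used so far. They join the paths of Section 4 to those of Section 5.

**Theorem 4.** *Let $G_n$ be the network of Definition 1, with fixed $m,r\ge1$, fixed $\alpha\in[0,1]$ and a fixed strongly connected seed. Let $Q$ be any of $\tau_{\rm cov}$, $\tau_{\rm hit}$ and $1/\pi_{\min}$. With $L=\log n$ and $\ell=\log\log n$, whp*
$$\log\frac Qn=\begin{cases}\dfrac L\ell\,\big(\log\ell+O(\log\log\ell)\big),& r=1,\\[2mm] \dfrac{\ell^2}{2\log r}+O(\ell\log\ell),& r\ge2.\end{cases}$$
*The implied constants may depend on the parameters and the seed.*

*Proof.* The lower bounds follow from Theorem 1 and (1).

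By Theorem 3 and Lemma 6(d), whp every $y$ has a set $Y_y$ of at least $M/2$ nodes $v\notin W$ with $w_H(v,y)\ge e^{-\Psi}$. Whenever such a set exists, choose one by a fixed rule that uses only $g$ and the response variables.

Fix $x'$ and $y$. Condition on the exploration from $x'$, and suppose that $x'$ is spreading. The first slots of the nodes in $Z_{x'}$ are unread. By (2), at least $\eta n/(2L^K)$ of them are blue, except with probability $e^{-\sqrt n}$.

Condition further on everything except the pointers of these blue slots. This determines $Y_y$. The remaining pointers are independent, and each is uniform on a set that contains $[n]\setminus W$. If $Y_y$ exists, they all miss it with probability at most
$$\Big(1-\frac M{2n}\Big)^{\eta n/(2L^K)}\le e^{-\eta L^2/4}.$$
By a union bound, whp there is an edge from $Z_{x'}$ to $Y_y$ for every spreading $x'$ and every $y$. Together with Theorem 2 and the degree bound, this gives
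$$w(x,y)\ge q:=L^{-C}n^{-1}e^{-\Psi}\qquad\text{for all }x,y .$$

A path of largest weight can be chosen without repeated nodes. Since $q\ge n^{-2}$, Lemma 1 bounds its length by $CL^2$. From any position, the walk thus visits $y$ within $CL^2$ steps with probability at least $q$. Hence $\tau_{\rm hit}\le CL^2/q$, and (1) gives the upper bounds. ∎

As $\alpha$ moves away from zero, the in-degree distribution changes from a geometric law to a power law [12]. The leading terms in Theorem 4 do not change, and they do not depend on $m$ either. By contrast, passing from one response edge to two reduces $\log(\tau_{\rm cov}/n)$ from $(\log n)^{1-o(1)}$ to order $(\log\log n)^2$.

## 7 Conclusion and Future Work

In the model of Definition 1, a random walk covers the network in time $n^{1+o(1)}$, but the excess over $n$ is larger than every power of $\log n$. The delay is explained by nodes that attachment has missed, which can be approached only through a tree of response edges. This tree is a long path when $r=1$, and has depth of order $\log\log n$ when $r\ge2$.

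Several questions remain open. Theorem 4 does not identify the second-order terms, where $m$ and $\alpha$ may appear. We expect the same leading terms when the endpoints chosen at each step must be distinct, but we have not proved this. It would also be interesting to treat a random number of responses, and responders chosen according to their degrees.
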